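# The Complexity of Learning Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bach and Jordan proposed to learn the similarity matrix of spectral clustering from example partitions, by minimizing a nonconvex function $J$ of its eigenvectors. We ask what can be guaranteed relative to the global minimum $\mathrm{opt}$ of this cost, taken over kernels with eigengap at least $\gamma$ and degrees in a known range of ratio $\eta$. For diagonally-scaled Gaussian kernels on $F$ features, minimizing $J$ is NP-hard. Nevertheless, an unrolled eigensolver with separately trained iterations reaches clustering error $O(\eta/\gamma)\,\mathrm{opt}+\epsilon$ on new datasets. For bounded $\eta$ and data of logarithmic precision, it runs in time $\exp(F^{1/3}\,\mathrm{polylog})$, and in quasi-polynomial time if the scales have polylogarithmic $\ell_1$ norm. For bounded $\eta$ and a fixed number of clusters, it learns convex combinations of given similarity matrices in polynomial time. We prove two converses. Improving $1/\gamma$ to $\gamma^{-1+c}$ at these running times would solve learning parity with noise in time $\exp(n^{1-\Omega(1)})$. Moreover, the best exponent of $F$ equals the best exponent for agnostic learning of conjunctions.

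## 1 Introduction

Spectral clustering is only as good as its similarity matrix. Bach and Jordan [1] suggested learning that matrix from datasets whose partitions are known. Their cost $J(W,e)$ measures how far the leading eigenvectors of the normalized matrix $W$ are from a partition $e$, and it bounds the clustering error. They minimized an approximation of $J$ over the scales of a Gaussian kernel by a gradient method. They also identified the main difficulty: clusters are often thin, so that most pairs in a cluster are dissimilar and the eigengap is tiny. Their work leaves open whether a good kernel, when one exists, can be found or matched without exhaustive search.

Other costs for this task appear in [2, 3, 4]. The large-margin method of Lajugie, Arlot and Bach [5] is convex when the *normalized* matrix is linear in the parameters. For Gaussian kernels it drops the normalization and reaches a stationary point. Ashtiani and Ben-David [6] bound the sample complexity of the analogous problem for $K$-means and leave its computational complexity open, and [7] treats linkage algorithms. We know of no earlier algorithm, apart from search over the parameters, with a guarantee relative to the global minimum of $J$.

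We give such an algorithm. Let $\mathrm{opt}$ be the least expected cost among kernels with eigengap at least $\gamma$ and degrees in a known range of ratio $\eta$. The algorithm has error $O(\eta/\gamma)\,\mathrm{opt}+\epsilon$, with no further assumption on the shape of the clusters, the size of the cut or the irrelevant features. For bounded $\eta$ and logarithmic precision, the running times are as follows. The polynomials and logarithms are in the size of a dataset, $F$, $1/\gamma$ and $1/\epsilon$.

| Family | Clusters | Time |
|---|---|---|
| Diagonal Gaussian, $F$ features | any number | $\exp(F^{1/3}\,\mathrm{polylog})$ |
| Diagonal Gaussian on $[0,1]^F$, $\ell_1$ norm or sparsity $s$ | any number | $\exp(s^{1/2}\,\mathrm{polylog})$ |
| Full Gaussian metric of Frobenius norm $s$, data of diameter 1 | fixed number | $e^{O(s)}\,\mathrm{poly}$ |
| Convex combinations of $F$ matrices | fixed number | polynomial |

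The output is a clustering rule rather than a single kernel, and the number of training datasets may be as large as the running time. We show that finding the best single Gaussian kernel is NP-hard. In the first and last rows, the power of $1/\gamma$ is optimal under the conjectured hardness of learning parity with noise. The first row is equivalent to agnostic learning of conjunctions, and its exponent $1/3$ comes from the algorithm of Diakonikolas, Kane and Ren [8] for that problem.

Our approach rests on eigensolvers whose steps are low-degree polynomials in the entries of $W$, and whose progress can be measured from the target partition alone. We state the problem in Section 2 and construct these solvers in Section 3. In Section 4 we learn their steps one at a time, without differentiating through an eigenvector. Section 5 proves the lower bounds.

## 2 Spectral clustering and the learning problem

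### 2.1 The cost function

A *similarity matrix* is a positive semidefinite $P\times P$ matrix $W$ with entries in $[0,1]$ and unit diagonal. Let $D=\mathrm{diag}(W\mathbf 1)$, $L=D-W$ and $N=D^{-1/2}LD^{-1/2}$. The eigenvalues of $N$ are $0=\lambda_1\le\dots\le\lambda_P\le1$. For $R<P$ clusters, the *eigengap* is $\lambda_{R+1}-\lambda_R$, and $Q$ is the orthogonal projection on the first $R$ eigenvectors.

Let $e=(e_1,\dots,e_R)$ be a partition, given by its indicator vectors. Write $\Pi_e$ for the orthogonal projection on the span of the $e_r$, and $\Pi_0$ for the projection on the span of the $D^{1/2}e_r$. The cost and the clustering error of [1] are
$$J(W,e)=\tfrac12\|Q-\Pi_0\|_F^2=R-\mathrm{tr}\,Q\Pi_0,\qquad d(e,f)=\tfrac12\|\Pi_e-\Pi_f\|_F^2 .$$
If the eigengap is zero, we take the choice of $Q$ that makes $J$ largest.

### 2.2 Learners and their ratio

Training pairs $(X,e)$ are drawn independently from an unknown distribution. Each $X$ is a dataset of $P$ points, and each $e$ has $R$ nonempty clusters. A *family* is a set of maps from datasets to similarity matrices. In the *diagonal Gaussian family*, the points lie in $[0,1]^F$, their coordinates are multiples of $2^{-b}$, and
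$$W_{pq}=\exp\Big(-\sum_f\alpha_f(x_{pf}-x_{qf})^2\Big),\qquad \alpha\in\mathbb R_+^F .$$

The learner is given $\gamma\in(0,1]$, $\epsilon\in(0,1)$ and $1\le\eta\le\bar d\le P$. A matrix is *admissible* if its eigengap is at least $\gamma$ and its degrees $D_{pp}$ lie in $[\bar d/\eta,\bar d]$. The degree condition is vacuous when $\eta=\bar d=P$. A member of the family is admissible if its matrix is almost surely admissible. Let $\mathrm{opt}$ be the infimum of $\mathbb E\,J(W,e)$ over admissible members.

A learner has *ratio* $\rho$ if, for every distribution, it outputs with probability at least $9/10$ a rule $\hat e$ such that
$$\mathbb E\,d(e,\hat e(X))\le\rho\cdot\mathrm{opt}+\epsilon .$$
Its running time includes drawing the training pairs and evaluating $\hat e$ on one dataset. We write $\Lambda=\eta+b+\log(FP/\gamma\epsilon)$.

By Theorem 2 of [1], knowledge of the best member would give ratio $4\eta$. A ratio of order $\eta/\gamma$ is still informative for thin clusters. Indeed $\gamma J\le\mathrm{tr}\,N\Pi_0$, which is the normalized cut, and for Gaussian kernels the cut decays exponentially in the separation of the clusters.

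## 3 Polynomial relaxations of the cost function

The matrices $N$ and $\Pi_0$ depend on the unknown degrees. We need a description of the target that does not.

Let $\mathcal F=\{B:0\preceq B\preceq I,\ \mathrm{tr}\,B=R\}$ and $\mathrm{err}(B,e)=\mathrm{tr}\,(I-\Pi_e)B$. For a list $\mathbf p$ of pairs of points, possibly with repetitions, let $W^{\mathbf p}=\prod_{(p,q)\in\mathbf p}W_{pq}$. A *relaxation* of degree $k$ consists of:

- a compact convex subset $\mathcal M$ of a Euclidean space;
- a point $\phi(e)\in\mathcal M$ for each partition, and a map $B:\mathcal M\to\mathcal F$;
- a vector field $G_W(M)=\sum_{\mathbf p}W^{\mathbf p}G_{\mathbf p}(M)$, summed over lists of at most $k$ pairs.

None of $\mathcal M,\phi,B,G_{\mathbf p}$ depends on $W$. The relaxation has *slope* $\kappa$ and *defect* $\zeta$ if, for all admissible $W$, all $e$ and all $M\in\mathcal M$,
$$\langle G_W(M),\,M-\phi(e)\rangle\ \ge\ \kappa\,\mathrm{err}(B(M),e)-2J(W,e)-\zeta. \tag{1}$$
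Thus a short step along $-G_W$ moves towards $\phi(e)$, unless $M$ is already accurate.

### 3.1 Rounding and curvature

Put $\Delta=D/\bar d$, so that $\eta^{-1}I\preceq\Delta\preceq I$ when $W$ is admissible. Part (b) below adapts the curvature bound for the spectral relaxation used in [3, 9].

**Proposition 1** *(a) From $B\in\mathcal F$ one can compute in polynomial time a partition $\hat e$ such that $d(e,\hat e)\le C_0\,\mathrm{err}(B,e)$ for all $e$, where $C_0$ is an absolute constant.*

*(b) Let $W$ be admissible, $B\in\mathcal F$ and $t\ge0$. If $t\,\Delta^{1/2}B\Delta^{1/2}\preceq Y\preceq I$ and $R-\zeta\le\mathrm{tr}\,Y\le R$, then*
$$\mathrm{tr}\,N(Y-\Pi_0)\ge\frac{t\gamma}{2\eta}\,\mathrm{err}(B,e)-2J(W,e)-\zeta .$$

**Proof** (a) The quantity $\mathrm{err}(B,f)$ is the $K$-means distortion of the partition $f$ on the rows of $B^{1/2}$. It can be minimized within an absolute factor $\beta_0$ in polynomial time [10]. Since $\mathrm{tr}\,B^2\le R$, we have $\|B-\Pi_f\|_F^2\le2\,\mathrm{err}(B,f)$. The triangle inequality gives the claim with $C_0=(1+\sqrt{\beta_0})^2$.

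(b) Let $a=\mathrm{tr}\,(I-Q)Y$. Then $\mathrm{tr}\,Q(I-Y)\le a+\zeta$, and so
$$\mathrm{tr}\,N(Y-Q)=\mathrm{tr}\,N(I-Q)Y-\mathrm{tr}\,NQ(I-Y)\ge\lambda_{R+1}a-\lambda_R(a+\zeta)\ge\gamma a-\zeta .$$
The same decomposition gives $\mathrm{tr}\,N(\Pi_0-Q)\le\mathrm{tr}\,(I-Q)\Pi_0=J$.

Splitting $Y^{1/2}$ as $(I-Q)Y^{1/2}+QY^{1/2}$ shows that $\|(I-\Pi_0)Y^{1/2}\|_F\le\sqrt a+\sqrt J$. Hence $a\ge\frac12\mathrm{tr}\,(I-\Pi_0)Y-J$.

Finally, $\Delta^{-1/2}(I-\Pi_e)\Delta^{-1/2}$ is positive semidefinite, has norm at most $\eta$, and vanishes on the range of $\Pi_0$. It is therefore at most $\eta(I-\Pi_0)$, which gives $\mathrm{tr}\,(I-\Pi_0)Y\ge(t/\eta)\,\mathrm{err}(B,e)$. Combine these bounds, using $\gamma\le1$. ∎

### 3.2 Any number of clusters

The first relaxation uses the moment hierarchy [11], with the unknown normalization expanded in a Neumann series.

**Proposition 2** *For every $k\ge1$ there is a relaxation of degree $k$, slope $\gamma/(2\eta)$ and defect $Re^{-k/\eta}$.*

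**Proof** Let $Z$ be a symmetric $P\times P$ matrix of indeterminates. Let $\mathcal M$ be the set of linear functionals $M$ on polynomials in $Z$ of degree at most $8k$ such that:

- $M(1)=1$, and $M$ is nonnegative on squares;
- $M$ vanishes on multiples of $\mathrm{tr}\,Z-R$ and of the entries of $Z^2-Z$;
- $M$ maps each monomial into $[-1,1]$.

We identify $M$ with its vector of values on monomials, and apply it to matrices entrywise. Let $\phi(e)$ be evaluation at $Z=\Pi_e$, and let $B(M)=M(Z)$.

All identities below are modulo the two relations and have degree at most $8k$. Write $H\sqsupseteq0$ if $H$ is a sum of terms $TT^\top$ with polynomial matrices $T$. This implies $M(H)\succeq0$. Both $Z$ and $I-Z$ equal their own squares, so $B(M)\in\mathcal F$.

Let $C=(I-\Delta)^{1/2}$, $K=ZC^2Z$ and $\theta=1-1/\eta$, with the convention $K^0=Z$. Then
$$\theta Z-K=Z(\theta I-C^2)Z\sqsupseteq0,\qquad \theta K-K^2=ZC\big[\theta I-C^2+C(I-Z)C\big]CZ\sqsupseteq0 .$$
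Also $Z,K\sqsupseteq0$. Multiplying on both sides by powers of $K$ gives $K^j\sqsupseteq0$ and $\theta K^j-K^{j+1}\sqsupseteq0$ for $0\le j<2k$. Hence $0\le M(\mathrm{tr}\,K^k)\le R\theta^k$.

Put $\Sigma=\sum_{j<k}K^j$ and $\mathbf Y=\Delta^{1/2}\Sigma\Delta^{1/2}$. We have $Z\Sigma=\Sigma Z=\Sigma$, $\;Z\Delta Z=Z-K$ and $(Z-K)\Sigma=Z-K^k$. It follows that
$$\mathrm{tr}\,\mathbf Y=R-\mathrm{tr}\,K^k,\qquad \mathbf Y-\mathbf Y^2=\Delta^{1/2}\Sigma K^k\Delta^{1/2}\sqsupseteq0 .$$
Thus $I-\mathbf Y=(I-\mathbf Y)^2+(\mathbf Y-\mathbf Y^2)\sqsupseteq0$. Moreover $\Sigma-Z\sqsupseteq0$. So $Y=M(\mathbf Y)$ satisfies the hypotheses of Proposition 1(b), with $t=1$ and $\zeta=Re^{-k/\eta}$.

Let $G_W$ be the coefficient vector of $\mathrm{tr}\,N\mathbf Y=\mathrm{tr}(L\Sigma)/\bar d$, viewed as a polynomial in $Z$. Its entries are polynomials of degree at most $k$ in $W$, and $\langle G_W,M\rangle=\mathrm{tr}\,NY$. At $Z=\Pi_e$, the matrix $\mathbf Y$ lies between $0$ and $I$ and its range lies in that of $\Pi_0$, so it is at most $\Pi_0$. Therefore $\langle G_W,M-\phi(e)\rangle\ge\mathrm{tr}\,N(Y-\Pi_0)$, and (1) follows. ∎

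### 3.3 A fixed number of clusters

For small $R$, the denominators can be cleared exactly by using exterior powers.

**Proposition 3** *There is a relaxation of degree $2R$, slope $\gamma/(2\eta^{2R})$ and defect $0$.*

**Proof** Let $\mathcal M$ be the set of positive semidefinite operators of trace one on $(\mathbb R^P)^{\otimes R}$ that are supported on the antisymmetric tensors. Let $\phi(e)$ be the projection on the line through $e_1\wedge\dots\wedge e_R$. Let $B(M)$ be $R$ times the partial trace of $M$ over the last $R-1$ factors.

Write $H_{(i)}$ for a matrix $H$ acting on the $i$-th factor. Then $\mathrm{tr}\,HB(M)=\langle\sum_iH_{(i)},M\rangle$. For a unit vector $u$, the operator $\sum_i(uu^\top)_{(i)}$ is a projection on antisymmetric tensors. Hence $B(M)\in\mathcal F$; this is the Pauli principle [12].

Define $\mathcal D=\Delta^{\otimes R}$ and $\mathcal L=\mathcal D^{1/2}\big(\sum_iN_{(i)}\big)\mathcal D^{1/2}$. Both are polynomials of degree $R$ in $W$, because $\Delta^{1/2}N\Delta^{1/2}=L/\bar d$. Set
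$$G_W(M)=\langle\mathcal D,M\rangle\,\mathcal L-\langle\mathcal L,M\rangle\,\mathcal D .$$

Let $a=\langle\mathcal D,M\rangle$ and $a'=\langle\mathcal D,\phi(e)\rangle$; both lie in $[\eta^{-R},1]$. The operator $\mathcal D^{1/2}M\mathcal D^{1/2}/a$ belongs to $\mathcal M$. Let $Y\in\mathcal F$ be its image under $B$, so that $\langle\mathcal L,M\rangle=a\,\mathrm{tr}\,NY$. Applied to $\phi(e)$, this construction gives $\Pi_0$. Therefore
$$\langle G_W(M),M-\phi(e)\rangle=aa'\,\mathrm{tr}\,N(Y-\Pi_0).$$
Since $\Delta^{\otimes(R-1)}\succeq\eta^{1-R}I$, we have $aY\succeq\eta^{1-R}\Delta^{1/2}B(M)\Delta^{1/2}$. Proposition 1(b) with $t=\eta^{1-R}/a$ now gives (1). ∎

In both relaxations, with $k$ denoting the degree, a single number $A=P^{O(k)}$ bounds the dimension and diameter of $\mathcal M$, the number of lists $\mathbf p$, and the norms $\|G_{\mathbf p}(M)\|$. Projection on $\mathcal M$ is a bounded semidefinite program of size $\mathrm{poly}(A)$. We treat it as solved exactly. The proofs use only explicit certificates with coefficients of size $\mathrm{poly}(A)$, so exponentially small violations of the constraints are absorbed in $\epsilon$.

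## 4 Learning the iterations

The method of [1] unrolls the power iteration with the same kernel in every step. We give each step its own parameters and train the steps in order.

### 4.1 Learning algorithm

A *weak learner* of degree $k$, level $\tau$ and advantage $\delta$ receives a list $\mathbf p$ of at most $k$ pairs and independent samples $(X,y)$, with $y\in[-1,1]$. Whenever $\mathbb E[yW^{\mathbf p}]\ge\tau$ for some member of the family, it must output, with probability at least $1/2$, a function $h(X)\in[-1,1]$ with $\mathbb E[yh]\ge\delta$. This task involves no eigenvectors.

> **Input:** training pairs $(X,e)$, a relaxation, a weak learner.
>
> **Algorithm:**
> 1. Let $M(X)$ be a fixed point of $\mathcal M$, the same for all $X$.
> 2. For each $\mathbf p$, run the weak learner $O(\log(A/\delta))$ times on fresh training pairs, with labels $y_{\mathbf p}=A^{-2}\langle G_{\mathbf p}(M(X)),\,M(X)-\phi(e)\rangle$. For each output $h$, estimate $\mathbb E[y_{\mathbf p}h]$ within $\delta/4$.
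> 3. If some estimate is at least $3\delta/4$, append the step $M\leftarrow\mathrm{Proj}_{\mathcal M}\big(M-\tfrac\delta2\,h(X)\,G_{\mathbf p}(M)\big)$ and return to 2.
>
> **Output:** the rule that runs these steps on $X$ and rounds $B(M(X))$ by Proposition 1(a).

Figure 1: Learning algorithm.

The analysis uses the squared-distance potential familiar from boosting and multicalibration [13, 14, 15].

**Theorem 1** *Take a relaxation of degree $k$, slope $\kappa$ and defect at most $\kappa\epsilon/(2C_0)$, and a weak learner of degree $k$, level $\tau=\kappa\epsilon/(2C_0A^3)$ and advantage $\delta$. The algorithm of Figure 1 has ratio $2C_0/\kappa$. Its running time is polynomial in $A$, $1/\delta$ and the running time of the weak learner.*

**Proof** With probability at least $9/10$, the following holds throughout the first $4/\delta^2+1$ rounds: all estimates are accurate, and for each $\mathbf p$ that meets the condition of the weak learner, some run succeeds. Assume this event.

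An accepted step has $\mathbb E[y_{\mathbf p}h]\ge\delta/2$. Projection does not increase the distance to $\phi(e)$. So the step lowers $\mathbb E\|M(X)-\phi(e)\|^2$ by at least
$$\delta A^2\,\mathbb E[y_{\mathbf p}h]-\delta^2A^2/4\ \ge\ \delta^2A^2/4 .$$
This potential starts at no more than $A^2$, so at most $4/\delta^2$ steps are accepted.

At termination, $\mathbb E[y_{\mathbf p}W^{\mathbf p}]<\tau$ for every $\mathbf p$ and every member of the family. Summing over $\mathbf p$ gives $\mathbb E\langle G_W(M),M-\phi(e)\rangle\le A^3\tau$. For each admissible member, (1) and Proposition 1(a) then give
$$\mathbb E\,d(e,\hat e)\le\frac{C_0}\kappa\big(2\,\mathbb E\,J(W,e)+\zeta+A^3\tau\big)\le\frac{2C_0}\kappa\,\mathbb E\,J(W,e)+\epsilon .\qquad∎$$

### 4.2 Diagonally-scaled Gaussian kernels

For $z\in\{0,1\}^n$ and $S\subseteq\{1,\dots,n\}$, let $c_S(z)=\prod_{i\in S}(1-z_i)$. *Agnostic learning of conjunctions* is the following problem. Given samples from any distribution on $(z,y)\in\{0,1\}^n\times\{\pm1\}$, find a $\{0,1\}$-valued function $h$ with
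$$\mathbb E[yh]\ge\max_S\mathbb E[yc_S]-\tau .$$
This is the usual definition: the classification error of $h$ is $\Pr[y=1]-\mathbb E[yh]$, and general conjunctions are covered by appending negated bits. Labels in $[-1,1]$ can be rounded randomly to $\pm1$. By Theorem 1.2 of [8], the problem can be solved in time $\exp(n^{1/3}\,\mathrm{polylog}(n/\tau))$.

Let $s(\alpha)=\sum_f\min(\alpha_f,1)$. It is at most the $\ell_1$ norm penalized in [1], and at most the number of relevant features.

**Proposition 4** *Let $\mathbf p$ have at most $k$ pairs, and let $b'=2b+\lfloor\log_2k\rfloor+1$. There is a string $z(X)\in\{0,1\}^{Fb'}$, computable in polynomial time, with the following property. For each $\alpha$ there is a random set $S$, not depending on $X$, such that $W^{\mathbf p}=\mathbb E_S\,c_S(z(X))$. Its elements are included independently, and $\mathbb E|S|\le kb's(\alpha)$.*

**Proof** The sum $\sum_{(p,q)\in\mathbf p}(x_{pf}-x_{qf})^2$ is a multiple of $2^{-2b}$ in $[0,k]$. Write it in binary as $\sum_i2^iz_{fi}$. Include $(f,i)$ in $S$ with probability $1-\exp(-2^i\alpha_f)$, which is at most $k\min(\alpha_f,1)$. Then
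$$\mathbb E_S\,c_S(z)=\prod_{f,i}\exp(-2^i\alpha_fz_{fi})=W^{\mathbf p}.\qquad∎$$

**Theorem 2** *For every $R$, the diagonal Gaussian family has a learner with ratio $O(\eta/\gamma)$ and running time $\exp(F^{1/3}\,\mathrm{poly}(\Lambda))$.*

*For $s\ge1$, the subfamily $s(\alpha)\le s$ has a learner with the same ratio and running time $\exp(s^{1/2}\,\mathrm{poly}(\Lambda))$. With the other parameters fixed, it uses $O(\log F)$ training datasets.*

**Proof** Use Proposition 2 with $k=O(\eta\log(R\eta/\gamma\epsilon))$. Then $\log A$ and $\log(1/\tau)$ are $\mathrm{poly}(\Lambda)$. Suppose that $\mathbb E[yW^{\mathbf p}]\ge\tau$. By Proposition 4, some $S$ has $\mathbb E[yc_S]\ge\tau$. The algorithm of [8] is therefore a weak learner with advantage $\tau/2$, and Theorem 1 gives the first claim.

For the second claim we may assume $s\le F$. Put $s'=\lceil6kb's+\log_2(2/\tau)\rceil$. The Chernoff bound gives $\Pr[|S|>s']\le2^{-s'}\le\tau/2$. So some $S$ with $|S|\le s'$ has $\mathbb E[yc_S]\ge\tau/2$.

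As in [16], a rescaled Chebyshev polynomial $g$ of degree $q=O(\sqrt{s'}\log(4/\tau))$ has $g(0)=1$ and $|g|\le\tau/4$ on $[1,s']$. With $v=\sum_{i\in S}z_i$, we get $\mathbb E[y\,g(v)]\ge\tau/4$. Newton's formula gives
$$g(v)=\sum_{j\le\min(q,|S|)}g_j\binom vj,\qquad |g_j|\le2^j .$$
Here $\binom vj$ is the sum of the multilinear monomials of degree $j$ in the bits of $S$. The absolute coefficients of all these monomials sum to at most $(2s'+1)^q$. Hence some monomial of degree at most $q$, or its negative, has correlation at least $2\delta:=\frac\tau4(2s'+1)^{-q}$ with $y$.

There are at most $2(Fb'+1)^q$ candidates. Choosing the best one on $O(q\log(2Fb')/\delta^2)$ samples is a weak learner with advantage $\delta$. Neither $A$ nor $\delta$ depends on $F$. ∎

For noisy data, the restriction on $s(\alpha)$ holds automatically.

**Corollary 1** *Suppose that each entry of $X$ has conditional variance at least $v>0$ given all the other entries. Then the whole diagonal Gaussian family can be learned with ratio $O(\eta/\gamma)$ in time $\exp(v^{-1/2}\,\mathrm{poly}(\Lambda))$.*

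**Proof** For $u\in[0,1]$ we have $e^{-\alpha_fu}\le1-\frac12\min(\alpha_f,1)u$. Integrating out the entries $x_{pf}$ one at a time gives $\mathbb E\,W_{pq}\le e^{-vs(\alpha)/2}$ for $p\ne q$. An admissible matrix has $\gamma\le\mathrm{tr}\,N\le\sum_{p\ne q}W_{pq}$. So every admissible $\alpha$ has $s(\alpha)\le(2/v)\log(P^2/\gamma)$, and Theorem 2 applies. ∎

### 4.3 Polynomial-time cases

**Theorem 3** *Fix $R$. Each of the following families has a learner with ratio $O(\eta^{2R}/\gamma)$.*

*(a) Convex combinations $\sum_f\alpha_fW^{(f)}$ of $F$ similarity matrices supplied with each dataset. The running time is polynomial in the size of one input, $1/\gamma$ and $1/\epsilon$. The number of training datasets is $\mathrm{poly}(P,1/\gamma,1/\epsilon)\log(2F)$.*

*(b) Kernels $\exp(-(x_p-x_q)^\top H(x_p-x_q))$ with $H\succeq0$ and $\|H\|_F\le s$, on datasets of Euclidean diameter at most $1$. The running time is polynomial in the same quantities and in $e^s$.*

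**Proof** Use Proposition 3, so that $k=2R$. Both $A$ and $1/\tau$ are polynomial in $P$, $1/\gamma$ and $1/\epsilon$. It remains to supply weak learners.

(a) $W^{\mathbf p}$ is a convex combination of at most $F^k$ products of entries of the given matrices. One of these products has correlation at least $\tau$ with $y$. Choosing the best one on $O(k\log(2F)/\tau^2)$ samples gives advantage $\tau/2$.

(b) We use a kernel embedding, in the manner of [17]. Let $T=\sum_{(p,q)\in\mathbf p}(x_p-x_q)(x_p-x_q)^\top$, so that $\|T\|_F\le k$. On this ball, the kernel $\exp(\frac sk\langle T,T'\rangle-ks)$ has a feature map $\Phi$ of norm at most one, and
$$W^{\mathbf p}=e^{ks}\langle\Phi(T),\Phi(-kH/s)\rangle .$$
So $\mu=\mathbb E[y\Phi(T)]$ has norm at least $\nu=\tau e^{-ks}$. With probability at least $1/2$, the empirical mean $\hat\mu$ of $\lceil8/\nu^2\rceil$ samples is within $\nu/2$ of $\mu$. Then $h=\langle\hat\mu,\Phi(T)\rangle$ has advantage $\nu^2/2$. ∎

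## 5 Hard learning problems

The first part of Theorem 2 does not return a vector of scales, loses a factor $1/\gamma$, and takes more than polynomial time. We give a lower bound for each of these three points, always with $R=2$. Our datasets have integer coordinates. They can be translated and rescaled into $[0,1]^F$, with the scale absorbed in $\alpha$.

### 5.1 Minimizing with respect to the scales

**Theorem 4** *Given a list of partitioned datasets of eight points each, it is NP-hard to distinguish between the following cases:*

- *some $\alpha$ has $J=0$ on all of them, with eigengap at least an absolute positive constant;*
- *every $\alpha$ has $J=1$ on at least one of them.*

*Under the exponential time hypothesis, this cannot be done in time $2^{o(F)}$ times a polynomial.*

**Proof** Index the points by $u\in\{0,1\}^3$. In each dataset, every feature will be an integer multiple of one of $u_1$, $u_2$, $u_1\oplus u_2$, $u_3$, where the multiplier may be zero. Let $(a_1,a_2,a_3;a_4)$ be the total weights of these four forms. A feature $f$ with multiplier $m$ contributes $m^2\alpha_f$ to its form.

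The entry $W_{uu'}$ depends only on $u\oplus u'$, so the eigenvectors are the characters. For $t\in\{0,1\}$, $e^{-at}$ is proportional to $1+(-1)^t\tanh(a/2)$. Expanding the product shows that the eigenvalue of $D^{-1}W$ at $(-1)^{u_1}$ is $\tanh\frac12(a_1+a_2\star a_3)$, where
$$a\star a'=\log\frac{\cosh\frac12(a+a')}{\cosh\frac12(a-a')}=\int_{|a-a'|/2}^{(a+a')/2}\tanh x\,dx .$$
The eigenvalues for $u_2$ and $u_1\oplus u_2$ follow by symmetry. The eigenvalue for $u_3$ is $\tanh\frac12a_4$. The other nontrivial eigenvalues are its products with the first three. The integral gives
$$\min(a,a')-\log2\le a\star a'\le\min(a,\ a',\ aa'/2).$$
The partition by a character has $J=0$ if its eigenvalue is strictly the largest nontrivial one. Otherwise it has $J=1$.

Given a 3-SAT formula, take four features numbered $0,1,2,3$, one feature for each literal, and the following datasets.

| | $(a_1,a_2,a_3;a_4)$ | Target |
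|---|---|---|
| (i) for $f=1,2,3$ | $(\alpha_f,0,0;\alpha_0)$ | $u_3$ |
| (ii) | $(400\alpha_1,0,0;361\alpha_0)$ | $u_1$ |
| (iii) | $(64\alpha_1,36\alpha_2,36\alpha_3;81\alpha_0)$ | $u_1$ |
| (iv) for each variable $x$ | $(400\alpha_1,400\alpha_x,400\alpha_{\bar x};400\alpha_0)$ | $u_3$ |
| (v) for each clause $\Gamma$ | $(400\sum_{l\in\Gamma}\alpha_l,0,0;361\alpha_0)$ | $u_1$ |

Suppose that the formula is satisfiable. Set $\alpha_0=1$. Give weight $0.95$ to features $1,2,3$ and to the true literals, and weight $0$ to the false literals. The bounds on $\star$ show that each target has the strictly largest nontrivial eigenvalue. Only a fixed finite set of matrices occurs, so the eigengap is bounded below.

Conversely, suppose that $J=0$ on every dataset. By (i), $\alpha_1,\alpha_2,\alpha_3<\alpha_0$. Then (iii) gives $81\alpha_0<64\alpha_0+648\alpha_0^2$, so $27\alpha_0>\log2$. By (ii) and (iv),
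$$400\min(\alpha_x,\alpha_{\bar x})<39\alpha_0+\log2<66\alpha_0 .$$
By (v), each clause has a literal with $400\alpha_l>120\alpha_0$. Such literals are mutually consistent, so the formula is satisfiable. Finally, $F=2n+4$ for a formula with $n$ variables, which gives the last claim. ∎

### 5.2 Datasets with four sheets

In the remaining constructions, the points are indexed by $\{\pm1\}^2\times V$. The four sets $\{\sigma\}\times V$ are called *sheets*. Each character $\chi\in\{\sigma_1,\sigma_2,\sigma_1\sigma_2\}$ defines a partition. Let $\mathrm{cut}(\chi)$ be the total similarity of the unordered pairs that it separates, and let $\Omega$ be the total similarity of all pairs in different sheets.

**Proposition 5** *Let $W$ be invariant under sign changes of $\sigma$ and have degrees in $[1,2]$. Suppose that the unnormalized Laplacian of each sheet has second eigenvalue at least $g$. Suppose also that, for some $\chi$ and $w>0$, we have $8\Omega^2\le gw$ and both other characters satisfy $\mathrm{cut}(\chi')\ge\mathrm{cut}(\chi)+w$. Then*
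$$\lambda_3-\lambda_2\ge\frac wP,\qquad J(W,\chi)\le\frac{32\,\Omega^2}{g^2P}\le\frac1P .$$

**Proof** Since $w\le\Omega$, we have $\Omega\le g/8$. Let $\mathrm{vol}=\mathrm{tr}\,D\in[P,2P]$. For each of the four characters $\xi$, including the trivial one, put $\psi_\xi=D^{1/2}\xi/\sqrt{\mathrm{vol}}$.

Split $N=N^0+N^\times$ into the contributions of pairs within sheets and between sheets. Then $0\preceq N^\times\preceq2\Omega I$. The matrix $N^0$ vanishes on the $\psi_\xi$ and is at least $g/2$ on their orthogonal complement.

By invariance, $N$ preserves the subspace of vectors that transform like $\xi$. On that subspace, all eigenvalues except the least one, $\lambda_\xi$, are at least $g/2$. Put $\mu_\xi=\psi_\xi^\top N\psi_\xi=4\,\mathrm{cut}(\xi)/\mathrm{vol}$. Then $\|N\psi_\xi\|^2=\|N^\times\psi_\xi\|^2\le2\Omega\mu_\xi$. If $\psi'$ is the component of $\psi_\xi$ orthogonal to the least eigenvector, it follows that
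$$\|\psi'\|^2\le\frac{8\Omega\mu_\xi}{g^2}\le\frac{32\Omega^2}{g^2P},\qquad \psi'^\top N\psi'\le\frac{4\Omega\mu_\xi}g\le\frac{2w}{\mathrm{vol}} .$$

Hence $\mu_\xi-2w/\mathrm{vol}\le\lambda_\xi\le\mu_\xi<g/2$. The $\lambda_\xi$ are thus the four smallest eigenvalues, and $\lambda_{\chi'}-\lambda_\chi\ge2w/\mathrm{vol}\ge w/P$. The range of $Q$ is spanned by $D^{1/2}\mathbf 1$ and the least eigenvector for $\chi$. So $J(W,\chi)$ equals $\|\psi'\|^2$ for $\xi=\chi$. ∎

In both reductions, a dataset is built from $m$ examples with labels $y_j=\pm1$ and from a uniform sign $\beta$. The labels and the sign enter the dataset only through the products $t_j=\beta y_j$. The target is the partition by $\sigma_1$ if $\beta=1$, and by $\sigma_2$ otherwise. These two partitions are at distance $d=1$, and $\sqrt d$ is a metric. So a rule with error at most $0.02$ predicts $\beta$ with probability at least $0.92$, by choosing the nearer partition.

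We describe a Gaussian kernel as $\theta^{\,\mathrm{dist}^2}$, where $\mathrm{dist}^2$ is a weighted squared distance.

### 5.3 Equivalence with conjunctions

The next reduction hides a bag of examples in one dataset. Bags were used to prove hardness of multiple-instance learning in [18].

**Theorem 5** *For $0\le c\le1$, the following are equivalent.*

1. *Conjunctions can be learned agnostically in time $\exp(n^c\,\mathrm{polylog}(n/\tau))$.*
2. *For all $R$, the diagonal Gaussian family has a learner with ratio $O(\eta/\gamma)$ and time $\exp(F^c\,\mathrm{poly}(\Lambda))$.*
3. *For $R=\eta=\bar d=2$, it has a learner with ratio $O(\gamma^{-3/2})$ and time $\exp(F^c\,\mathrm{poly}(\Lambda))$.*

*Statements 1 and 3 remain equivalent if both running times are required to be polynomial.*

**Proof** The first paragraph of the proof of Theorem 2 shows that 1 implies 2, which implies 3. For polynomial time, use Proposition 3 in place of Proposition 2. We now assume 3 and construct a weak learner for conjunctions. Suppose that $\mathbb E[yc_S(z)]\ge\tau$.

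*The dataset.* Draw $m=\lceil C_1n^2/\tau^3\rceil$ examples $(z_j,y_j)$, where $C_1$ is a large constant. For $1\le j\le m$ and $0\le i\le n$, place the point $(\sigma,j,i)$ at
$$(\sigma_1u,\ \sigma_2v,\ j,\ \sigma_1\sigma_2\,i\,z_j)\in\mathbb Z^{n+3},\qquad (u,v)=\begin{cases}(n+2,\ n+2-i)&\text{if }t_j=1,\\(n+2-i,\ n+2)&\text{if }t_j=-1.\end{cases}$$
Thus $P=4m(n+1)$. Each sheet is a comb, with its spine at $i=0$ and the tips of its $m$ teeth at $i=n$.

*A good kernel.* Give weight $1$ to the first three coordinates, weight $1/n$ to those in $S$, and weight $0$ to the rest. Let $\theta=P^{-2}$ and $w=\theta^{16}$. Sign changes of $\sigma$ act by isometries. Distinct points have $\mathrm{dist}^2\ge1$, so the degrees lie in $[1,2]$. Neighbors in a comb have $\mathrm{dist}^2\le2$. The Cauchy–Schwarz inequality along paths therefore allows $g=\theta^2/P^2=P^{-6}$.

Points in different sheets have $\mathrm{dist}^2\ge17$, with one kind of exception. If $c_S(z_j)=1$, the four tips of tooth $j$ form two pairs with $\mathrm{dist}^2=16$. These pairs differ in $\sigma_2$ if $t_j=1$, and in $\sigma_1$ if $t_j=-1$. All other pairs between sheets have total similarity at most $w/2$. So $\Omega\le Pw$.

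Call the draw *good* if $\sum_jy_jc_S(z_j)>0$. For a good draw, Proposition 5 applies to the target. It gives eigengap at least $\gamma=P^{-33}$ and $J\le32P^{-51}$. Hence $\gamma^{-3/2}\,\mathrm{opt}=O(P^{-3/2})$ for the distribution conditioned on good draws.

A draw fails to be good with probability at most $e^{-m\tau^2/2}$. For large $C_1$, this is less than $0.01$ divided by the running time of the learner with $\epsilon=0.01$. We may therefore run the learner on unconditioned draws. With probability at least $0.89$, it yields a function $f$ of $(z_j,t_j)_{j\le m}$, with values $\pm1$, that equals $\beta$ with probability at least $0.9$.

*From bags to examples.* We have $\mathbb E f((z_j,y_j)_j)-\mathbb E f((z_j,-y_j)_j)\ge1$. Choose a position $j$ uniformly. Fill the other positions with fresh examples, negating the labels after position $j$. Set
$$h(z)=\tfrac12\big[f(\dots,(z,1),\dots)-f(\dots,(z,-1),\dots)\big].$$
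The sum over positions telescopes, so $\mathbb E[yh(z)]\ge1/(2m)$ on average over these choices. With probability at least $1/(4m)$, a choice has $\mathbb E[yh]\ge1/(4m)$. Repetition and validation give a weak learner with advantage $1/(8m)$.

*Boosting.* This step is standard [13]. Maintain a function $M(z)\in[-1,1]$. Lower $\mathbb E(y-M)^2$ as in Theorem 1, using as directions both $-\mathbf 1_{M>0}$ and the outputs of the weak learner on the labels $(y-M)/2$. After $\mathrm{poly}(m)$ rounds, $\mathbb E[(y-M)c_S]\le2\tau$ for all $S$, and $\mathbb E[(M-y)\mathbf 1_{M>0}]\le2\tau$. Then, for all $S$,
$$\mathbb E[yc_S]\le\mathbb E[M\mathbf 1_{M>0}]+2\tau\le\mathbb E[y\mathbf 1_{M>0}]+4\tau .$$
Finally, $F=n+3$, while $P$, $2^b$ and $1/\gamma$ are polynomial in $n/\tau$. So the running time is as claimed. ∎

Any improvement of the exponent $1/3$ for one problem thus transfers to the other. Polynomial time is ruled out for conjunctions under the random $K$-SAT assumption of [19], and hence for statement 3 as well.

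### 5.4 Dependence on the eigengap

In *learning parity with noise* (LPN), one receives pairs $(a,y)$ with $a$ uniform in $\{0,1\}^n$ and $y=(-1)^{a\cdot r}\xi$. Here $r\in\{0,1\}^n$ is secret, and $\xi$ is an independent sign equal to $-1$ with probability $1/4$. The task is to distinguish these samples from samples with independent uniform labels. The best running time we know of is $2^{O(n/\log n)}$ [20].

We let a small fraction of the points carry out a computation on the secret, in the spirit of prediction-preserving reductions [21]. Mislabelling those points conceals the computation and costs little in $J$.

**Theorem 6** *Fix $0<c<1$, and let $R=\eta=\bar d=2$ and $\epsilon=0.01$. Suppose that the diagonal Gaussian family, or the family of convex combinations, has a learner with ratio $O(\gamma^{-1+c})$. Suppose that it runs in time $T(n)\le2^n$ when $F=O(n)$, $b=O(\log n)$ and $P,1/\gamma\le n^{O(1/c)}$. Then LPN can be solved, with constant advantage, in time $T(n)\,\mathrm{poly}(n)$.*

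**Proof** Let $n$ be large, $m=n^2$ and $\ell=\lceil(100/c)\log_2n\rceil$. Draw $m$ samples $(a_j,y_j)$.

*The dataset.* Each element of $V$ has a position, a level, a height and a word in $\{0,1\}^\ell$. These are zero unless specified. The set $V$ consists of:

- a *spine*, with positions $0,\dots,3m$;
- $m$ *strands*, where strand $j$ has position $3j$ and levels $1,\dots,n$;
- a *stalk*, with heights $1,\dots,\ell-1$;
- a *cube*, with height $\ell$ and all $2^\ell$ words.

There are $P_0=4(mn+3m+\ell)$ points outside the four cubes, and $P=P_0+2^{\ell+2}$.

The coordinates of a point with sign $\sigma$ are its position, its level, its word, its height times $\sigma$, and a number of blocks in $\mathbb Z^2$. There is a block $[i,\nu]$ for each $1\le i\le n$ and $\nu\in\{0,1\}$, and one closing block. A point at level $i$, which lies in strand $j$ if $i\ge1$, has these nonzero blocks:

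- if $i<n$, the value $\sigma$ in $[i+1,0]$ and $[i+1,1]$;
- if $i\ge1$, the value $(-1)^{\nu a_{ji}}\sigma$ in $[i,\nu]$, for $\nu=0,1$;
- in the closing block, the value $\sigma$ if $i=0$, and $t_j(\sigma_1,-\sigma_2)$ if $i=n$.

So $F=4n+\ell+6$. Neither the dataset nor the target requires knowledge of $r$.

*A good kernel.* Give weight $2/n^2$ to the level, weight $0$ to the blocks $[i,1-r_i]$, and weight $1$ to all other coordinates. Let $\theta=P_0^{-5}$ and $w=\theta^6$. Sign changes of $\sigma$ act by isometries.

Define the *true sheet* of a point to be $\sigma$ at level $0$, and $(-1)^{\sum_{l\le i}a_{jl}r_l}\sigma$ at level $i$ of strand $j$. Each point has two nonzero blocks of positive weight, each of squared norm $2$. Points at consecutive levels share one such block, as do points at levels $n$ and $0$. For these pairs, the blocks contribute $4$ to $\mathrm{dist}^2$ if the shared values agree, and at least $8$ otherwise. For other pairs of distinct levels they contribute $8$. Points in different strands have $\mathrm{dist}^2\ge9$ because of their positions. We obtain the following facts.

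1. Distinct points have $\mathrm{dist}^2\ge1$.
2. In each true sheet, every point is joined to the cube by a path of at most $P_0$ steps, each with $\mathrm{dist}^2\le5$.
3. The four tips of strand $j$ are matched with the four spine points at position $3j$, with $\mathrm{dist}^2=6$. Such a *contact* joins the true sheets $\rho$ and $\beta\xi_j(\rho_1,-\rho_2)$.
4. All other pairs in different true sheets have $\mathrm{dist}^2\ge7$. If one of the two points is in a cube, then $\mathrm{dist}^2\ge\ell^2$.

Summing over the words of a cube gives a factor $(1+\theta)^\ell$. So every degree is at most $P_0\theta+(1+4\theta)(1+\theta)^\ell\le2$. The pairs in fact 4 have total similarity at most $P_0^2\theta^7+P^2\theta^{\ell^2}\le w$. Hence $\Omega\le(4m+1)w\le P_0w$.

To bound $g$, take a function on a true sheet with Laplacian energy $\mathcal E$, shifted to have mean zero on the cube. The cube has spectral gap at least $2\theta$, so the sum of squares there is at most $\mathcal E/(2\theta)$. By fact 2, the square at any other point is at most $3P_0\mathcal E/\theta^5$. We may thus take $g=\theta^5/(4P_0^2)$, and then $8\Omega^2\le gw$.

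Call the draw *good* if $\sum_j\xi_j>0$. This fails with probability at most $e^{-n^2/8}$. For a good draw, apply Proposition 5 to the true sheets. By fact 3, the smallest cut $\chi^*$ is the first sign of the true sheet if $\beta=1$, and the second sign otherwise. The eigengap is at least $\gamma=w/P$, and $J(W,\chi^*)\le1/P$.

The target $\chi$ uses the displayed sign $\sigma$ instead, so it differs from $\chi^*$ on at most $P_0$ points. The unit vectors $D^{1/2}\chi/\sqrt{\mathrm{vol}}$ and $D^{1/2}\chi^*/\sqrt{\mathrm{vol}}$ are orthogonal to $D^{1/2}\mathbf 1$ by symmetry. Their squared distance is at most $8P_0/P$. Therefore
$$J(W,\chi)\le\frac{2+16P_0}P\le17P_0^{31}\gamma .$$
Since $P_0=O(n^3)$ and $\gamma^c\le2^{-c\ell}\le n^{-100}$, we have $\gamma^{-1+c}\,\mathrm{opt}\to0$ for the distribution conditioned on good draws.

*The distinguisher.* Run the learner on these datasets for at most $T(n)$ steps. Then test whether its output predicts $\beta$ on one more dataset. For LPN samples, all draws are good with probability $1-o(1)$, so the prediction is right with probability at least $0.8$. For uniform labels, the test dataset is independent of $\beta$, and the probability is $1/2$.

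*Convex combinations.* Use the same points. Let $W^{(i,\nu)}$ have unit diagonal, similarity $\theta$ along the edges of the spines, stalks and cubes, and similarity $w$ on the contacts. In each strand $j$, it also joins the point with sign $\sigma$ at level $i$ to the point with sign $(-1)^{\nu a_{ji}}\sigma$ at level $i-1$ and the same position, with similarity $n\theta^5$. Its other entries are zero. These $2n$ matrices are diagonally dominant, hence positive semidefinite, and they can be built without $r$. The average of the $n$ matrices $W^{(i,r_i)}$ satisfies all the estimates above. ∎

In particular, ratio $O(\gamma^{-1+c})$ in time $\exp(F^{c'}\mathrm{poly}(\Lambda))$, for any $c'<1$, would solve LPN in time $\exp(n^{c'}\,\mathrm{polylog}\,n)$.

## 6 Conclusion

Minimizing the cost of Bach and Jordan is NP-hard, but one can compete with its global minimum by training the iterations of an eigensolver separately. For a bounded degree ratio, the loss is a factor proportional to the inverse eigengap. Under the conjectured hardness of LPN, no smaller power is possible at our running times for diagonal Gaussian kernels or for convex combinations. At this ratio, learning the scales of a Gaussian kernel has the same time exponent as agnostic learning of conjunctions.

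We have not determined that exponent, beyond the upper bound $1/3$. When the number of clusters is unbounded, our reduction takes time quasi-polynomial in $P$ and exponential in a power of $\eta$, and we do not know whether this is necessary. The algorithms are not practical as stated. It would be useful to know whether stepwise training retains a guarantee with a state as small as the $P\times R$ matrix of the power method.

## References

[1] F. R. Bach and M. I. Jordan. Learning spectral clustering. *NIPS*, 2003.

[2] M. Meilă and J. Shi. Learning segmentation by random walks. *NIPS*, 2000.

[3] M. Meilă, S. Shortreed and L. Xu. Regularized spectral learning. *AISTATS*, 2005.

[4] T. Cour, N. Gogin and J. Shi. Learning spectral graph segmentation. *AISTATS*, 2005.

[5] R. Lajugie, S. Arlot and F. Bach. Large-margin metric learning for partitioning problems. arXiv:1303.1280, 2013.

[6] H. Ashtiani and S. Ben-David. Representation learning for clustering: a statistical framework. *UAI*, 2015.

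[7] M.-F. Balcan, T. Dick and M. Lang. Learning to link. *ICLR*, 2020.

[8] I. Diakonikolas, D. M. Kane and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[9] V. Q. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NIPS*, 2013.

[10] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

[11] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11, 2001.

[12] A. J. Coleman. Structure of fermion density matrices. *Rev. Mod. Phys.*, 35, 1963.

[13] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[14] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

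[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[16] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37, 2008.

[17] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40, 2011.

[18] P. Auer, P. M. Long and A. Srinivasan. Approximating hyper-rectangles: learning and pseudorandom sets. *J. Comput. Syst. Sci.*, 57, 1998.

[19] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. *COLT*, 2016.

[20] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 50, 2003.

[21] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41, 1990.
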